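# Sigmoidal Networks with Symmetry Constraints: XOR and Other Functions of $n$ Variables

Claude

*Autonomous unpublished manuscript*

**We extend Blum's symmetric network for XOR to $n$ inputs, taking as hidden units the rearrangements of a single neuron. For all large even $n$, the least number of hidden units with which such a network computes XOR is exactly $\binom{n}{n/2}$, with no restriction on the weights. With the rearrangements of two neurons, or of any larger fixed number, the least size is $n^{\Theta(\log n)}$ for XOR and $n^{\Theta(\sqrt n)}$ for almost every symmetric Boolean function. One neuron yields exact solutions for all symmetric targets if and only if $n\le3$, and two do so for every $n$.**

## 1 Introduction

A two-layer network with $n$ sigmoidal hidden units can compute XOR, or parity, of $n$ variables (Rumelhart *et al.* 1986). For $n=2$, Blum (1989) showed that the hidden units may be required to be mirror images of each other. With $\sigma(t)=1/(1+e^{-t})$, his units are $\sigma(w_1x_1+w_2x_2-L_1)$ and $\sigma(w_2x_1+w_1x_2-L_1)$, and they share one output weight. Despite these symmetry constraints, his network fits symmetric targets exactly.

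The constraints make sense for any $n$. Call $w=(w_1,\dots,w_n)$ together with a threshold $L_1$ a *seed*. Its *orbit* consists of one hidden unit $\sigma(w'\cdot x-L_1)$ for each distinct rearrangement $w'$ of $w$. In a *symmetric network* the hidden layer is a union of orbits, and the units of an orbit share their output weight. Blum's network has one orbit. For example, $w=(8,8,-8,-8)$ and $L_1=4$ generate six units. With output weight 5 and output threshold 10, the outputs on inputs having $0,1,2,3,4$ ones are 0.0001, 0.9913, 0.0096, 0.9913, 0.0001, which is close to XOR.

Identify an input $x\in\{0,1\}^n$ with the set $S$ of its ones, and call $k=|S|$ its *level*. Let $w(S)=\sum_{i\in S}w_i$, and let $\langle\cdot\rangle_k$ denote the average over level $k$. The output of a one-orbit network on level $k$ is

$$z_k=\sigma(UF_k-L),\qquad F_k=\langle\sigma(w(S)-L_1)\rangle_k \tag{1.1}$$

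where $U$ is the sum of the output weights. With several orbits there is one term $UF_k$ for each. A network *computes* a Boolean function $f$ if its output exceeds $1/2$ where $f=1$ and is below $1/2$ where $f=0$. Scaling the output weights and $L$ then brings the output as near to $f$ as we please.

A one-orbit network has $n+3$ parameters for $n+1$ levels, the same excess of two as in Blum's case. It is therefore natural to ask whether his constraints remain harmless when $n>2$. Do exact solutions still exist? Can XOR still be computed, and with how many hidden units? Section 2 answers the first question. Section 3 shows that XOR can always be computed, and finds the exact minimum size for large even $n$. Section 4 shows that a second orbit reduces the size from exponential to quasi-polynomial, and that no fixed number of orbits makes it polynomial.

Later discussion of Blum's network has concerned its stationary points (see Hamey 1998), and we know of no treatment of these questions. Weight sharing under a group goes back to Minsky and Papert (1969) and Shawe-Taylor (1989). The nearest model is that of Agrawal and Ostrowski (2022), whose irreducible invariant ReLU networks correspond to single orbits. They classify such architectures rather than bound their size. The usual linear-size networks for symmetric functions (for example, Nachum and Yehudayoff 2019) are symmetric, but each unit is a separate orbit. Bhattacharyya (2026) counts orbits and shows that, at unrestricted depth, symmetry costs only a nearly linear number of them. Orbit size is the basic tool in lower bounds for symmetric circuits (Anderson and Dawar 2017).

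Our lower bounds assume nothing about the magnitude of the weights or the margin at the output. For unconstrained two-layer networks in this setting, Li *et al.* (2026) obtain an explicit lower bound of $\Omega(n/\log n)$ units. Our bounds depend on the constraints and say nothing about unconstrained networks.

We shall need two facts about the size $m=n!/\prod n_i!$ of an orbit, where the $n_i$ are the multiplicities of the values in $w$. Suppose no value occurs more than $n-r$ times, where $2\le r\le n/2$. Then

$$m\ge\binom nr,\qquad\text{and}\qquad m\ge r\binom nr\ \text{ if at least three values occur} \tag{1.2}$$

Indeed, moving an entry into the largest class increases $\prod n_i!$. Do this until that class has $n-r$ entries, in the second case keeping two other classes nonempty. The remaining factorials have product at most $r!$, or $(r-1)!$ in the second case.

## 2 Exact Solutions for $n$ Variables

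Let $W=\sum w_i$, $\beta=W/2-L_1$, and $u=u(S)=w(S)-W/2$. Put $C=\cosh\beta$, $\tau=\tanh(\beta/2)$, and

$$g(u)=\frac{C+1}{C+\cosh u},\qquad \phi(u)=\frac{\sinh u}{C+\cosh u}$$

Thus $\phi$ is odd, while $g$ is even and decreases strictly from 1 to 0 as $|u|$ grows. We have

$$2\sigma(w(S)-L_1)-1=\tanh\frac{\beta+u}{2}=\frac{\sinh\beta+\sinh u}{\cosh\beta+\cosh u}=\tau g(u)+\phi(u)$$

Let $H_k=2F_k-1$, $G_k=\langle g\rangle_k$, and $B_k=\langle\phi\rangle_k$. Complementing $S$ reverses the sign of $u$. Hence,

$$H_k=\tau G_k+B_k,\qquad H_{n-k}=\tau G_k-B_k \tag{2.1}$$

Following Blum, we call numbers $t_0,\dots,t_n$ in $(0,1)$ a *symmetric target set* (STS). An *exact solution* is a network with $z_k=t_k$ for all $k$. An *XOR target set* takes one value on the even levels and a different value on the odd levels.

**Theorem 1.** *Let $n\ge2$.*

*(a) With two orbits, every STS has an exact solution.*

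*(b) With one orbit, every STS has an exact solution if and only if $n\le3$.*

*(c) With one orbit, an XOR target set has an exact solution if and only if $n=2$ or $n$ is odd.*

**Proof.** Let $s_k=\sigma^{-1}(t_k)$. We must write the vector $s$ as a constant vector plus a linear combination of the vectors $H=(H_0,\dots,H_n)$ of the orbits. It suffices to do so for a small multiple of $s$.

Put $\xi_i=2x_i-1$, so that $u=\frac12\sum w_i\xi_i$. The elementary symmetric polynomials $e_0(\xi),\dots,e_n(\xi)$ form an orthogonal basis for the symmetric functions on $\{-1,1\}^n$. So the numbers

$$c_d=2^{-n}\sum_\xi e_d(\xi)\tanh(\beta/2+w\cdot\xi/4),\qquad 0\le d\le n$$

are linear coordinates for $H$. Call $H$ *skew* if $H_{n-k}=-H_k$ for all $k$. This holds exactly when $c_d=0$ for all even $d$. Taking $w=\alpha\omega$, we get from Taylor's formula

$$(4/\alpha)^dc_d\to\tanh^{(d)}(\beta/2)\,e_d(\omega)\qquad\text{as }\alpha\to0 \tag{2.2}$$

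The left side extends analytically to $\alpha=0$, so its derivatives in $\beta$ and $\omega$ converge too. The Jacobian of $(e_1,\dots,e_n)$ is, up to sign, the Vandermonde determinant of $\omega$.

For (a), choose $\omega$ with distinct entries and $\beta$ with $\tanh^{(d)}(\beta/2)\ne0$ for $1\le d\le n$. By equation 2.2, for small $\alpha\neq0$ the map from seeds to $H$ has a nonsingular derivative at this seed. Hold one orbit there and let the other vary nearby. The difference of their vectors $H$ covers a neighborhood of 0, which proves (a).

Next take $\beta=0$, which makes $H$ skew for every $w$. Choose $\omega$ with distinct entries such that $-\omega$ is a rearrangement of $\omega$. Since $H$ is now odd in $w$, it vanishes at $w=\alpha\omega$. No odd derivative of $\tanh$ vanishes at 0. So for small $\alpha\ne0$, by equation 2.2, the derivative of $H$ in $w$ maps onto the space of skew vectors. Every small skew vector is therefore attained. For odd $n$, the vector $s$ of an XOR target set is a constant plus a skew vector, and so it has an exact solution.

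At the same seed, $\partial H_k/\partial\beta=G_k/2$. Since $W=0$ and $w\ne0$, we have $G_0=G_n=1>G_1=G_{n-1}$. For $n\le3$, the vector $G$, the constants, and the skew vectors span $\mathbb R^{n+1}$. Hence $H$ plus a constant covers a neighborhood of 0, and every STS has an exact solution.

Finally let $n\ge4$ and

$$s_0=s_2=s_{n-2}=s_n\ne s_1=s_{n-1}$$

This includes the XOR target sets for even $n$. A one-orbit solution would give the same relations for $H$. From $H_0=H_n$ we get $W=0$, so $H_0=\tau$. Equation 2.1 then gives $\tau G_1\ne\tau$ and $\tau G_2=\tau$. Thus $\tau\ne0$ and $G_2=1$, which means that $w_i+w_l=0$ for all $i\ne l$. This forces $w=0$ and $G_1=1$, a contradiction. This completes the proof.

## 3 The Smallest One-Orbit Network for XOR

Although exact solutions can fail to exist, XOR can always be approximated arbitrarily well. Let $N=\lfloor n/2\rfloor$.

**Theorem 2.** *Let $w$ consist of $n-N$ entries $\Lambda$ followed by $N$ entries $-\Lambda$, and let $L_1=\Lambda/2$. For large $\Lambda$ and suitable $U$ and $L$, the resulting one-orbit network, which has $\binom nN$ hidden units, computes XOR. The $n$ cyclic shifts of this seed, with a common output weight, also suffice.*

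**Proof.** Place the inputs on a circle. Let $p_i$ be the number of ones on the arc of length $n-N$ starting at $i$, less the number of ones off it. Then $p_i$ has the parity of $k$. As $\Lambda\to\infty$, the $i$th shifted unit tends to 1 if $p_i>0$, in which case we say that it fires, and to 0 otherwise. The sum $p_i+p_{i+N}$ is 0 for even $n$ and $2x_{i+N}$ for odd $n$.

If $k$ is odd, at least one of $p_i,p_{i+N}$ is positive for each $i$. So at least $n/2$ units fire.

If $k$ is even, at most one of them is positive, and at most $n/2$ units fire. Equality is impossible for odd $n$. For even $n$, the even integers $p_0,\dots,p_N$ pass from $p_0$ to $-p_0$ in steps of 0 or $\pm2$. Hence $p_i=p_{i+N}=0$ for some $i$, and equality is again impossible. (This intermediate value argument is the one used for balanced codes by Knuth 1986.)

So the fraction of the shifts that fire is at least $1/2$ for odd $k$ and at most $1/2-1/(2n)$ for even $k$. Averaging over level $k$ gives the same bounds for the limit of $F_k$. A threshold between these two numbers completes the proof.

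Thus, cyclic symmetry needs no more units than the usual network. Our main result is that full symmetry needs all $\binom nN$ of them, however the seed is chosen.

**Theorem 3.** *There is a constant $c>0$ such that the following holds for all sufficiently large even $n=2N$. If a one-orbit network computes XOR, then either its seed has two distinct weights, each occurring $N$ times, or it has at least $cn\binom nN$ hidden units. In particular, the least possible number of hidden units is exactly $\binom nN$.*

**Proof.** We show that $G_k$ must be small on the odd levels. This forces the weights to divide almost equally into two groups, and a finer argument makes the division exact. All asymptotic statements are uniform in the network.

*Step 1. Normalization.* Some number $h$ strictly separates the $H_k$ with $k$ even from those with $k$ odd. Reversing the signs of $w$ and $L_1$ reverses those of $H$ and $\beta$, so we may assume $\beta\ge0$. Since $k$ and $n-k$ have the same parity, equation 2.1 gives $\tau G_k-|B_k|>h$ for one parity and $\tau G_k+|B_k|<h$ for the other. It follows that $0<h<\tau$.

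Let $u_0=u(\emptyset)=-W/2$. The numbers $H_0$ and $H_n$ are $\tanh[(\beta\pm u_0)/2]$, and the larger is at least $\tau$. So the even levels are the ones above $h$. In particular $H_0$ and $H_n$ are both positive, whence

$$|u_0|<\beta \tag{3.1}$$

Put $\eta=h/\tau$ and $\varepsilon=1-\eta$, both of which lie in $(0,1)$. Since $\tau<1$,

$$G_k>\eta\quad(k\text{ even}),\qquad G_k+|B_k|<\eta\quad(k\text{ odd}) \tag{3.2}$$

On level 1 the values of $u$ are $u_0+w_i$, and 3.2 gives

$$\varepsilon<\langle1-g-\kappa\phi\rangle_1=\left\langle\frac{\cosh u-\kappa\sinh u-1}{C+\cosh u}\right\rangle_1\qquad(|\kappa|\le1) \tag{3.3}$$

In Steps 2 and 3, $\mathbf P$ and $\mathbf E$ refer to a uniformly random set $S$ of even size. By 3.2, $\mathbf Eg(u)>\eta$.

*Step 2. If $n\ge4608$, then $\varepsilon>1/24$.* Take $\kappa=\tanh t$ in 3.3. Then

$$\cosh u-\kappa\sinh u=\cosh(u-t)/\cosh t\le\cosh(u-t)$$

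So $(C+1)\varepsilon<\langle\cosh(u-t)\rangle_1-1$. The minimum of this average over $t$ is $(\langle e^u\rangle_1\langle e^{-u}\rangle_1)^{1/2}$. Hence,

$$(C+1)\varepsilon<\sqrt Q-1,\qquad Q=n^{-2}\sum_{i,l}\cosh(w_i-w_l) \tag{3.4}$$

In particular, $D=(\max w_i-\min w_i)/2$ is positive.

Any $n-1$ of the signs $\xi_i$ are independent and uniform under $\mathbf P$. So $\mathbf Eu^2=V$, where $V=\frac14\sum w_i^2$, and $\mathbf Eu^4\le3V^2$. The Paley–Zygmund inequality states that $\mathbf P(Y\ge\mathbf EY/2)\ge(\mathbf EY)^2/(4\mathbf EY^2)$ for $Y\ge0$. It yields $\mathbf P(u^2\ge V/2)\ge1/12$.

Also $\mathbf P(|u|\ge D)\ge1/4$. To see this, fix an index of largest weight and one of smallest weight. With probability $1/2$ the set $S$ contains exactly one of them, and exchanging the two then preserves $|S|$ and moves $u$ by $2D$.

Let $\ell=\max(D,\sqrt{V/2})$ and $Z=\cosh\ell-1$. We have $\mathbf P(|u|\ge\ell)\ge1/12$ and $\mathbf E(1-g)<\varepsilon$, so $1-g(\ell)<12\varepsilon$. Suppose $\varepsilon\le1/24$. Then $g(\ell)>1/2$, and

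$$Z/(C+1)=[1-g(\ell)]/g(\ell)<24\varepsilon \tag{3.5}$$

Now $|w_i-w_l|\le2\ell$, and the mean of $(w_i-w_l)^2$ over all $i,l$ is at most $8V/n\le16\ell^2/n$. Since $(\cosh t-1)/t^2$ increases with $|t|$, we get for $n\ge8$

$$Q\le1+\frac4n(\cosh2\ell-1)=1+\frac4n(2Z^2+4Z)\le\left(1+Z\sqrt{8/n}\right)^2$$

With 3.4 and 3.5 this gives $\varepsilon<24\varepsilon\sqrt{8/n}$, which is false for $n\ge4608$.

*Step 3. $\eta=O(n^{-1/2})$.* Define $\rho>0$ by $e^\rho=1+\varepsilon(C+1)/2$. For $\kappa=-1$ the quantity averaged in 3.3 is $(e^u-1)/(C+\cosh u)$. It is less than 2 for all $u$, and at most $\varepsilon/2$ for $u\le\rho$. So more than $\varepsilon n/4$ indices have $u_0+w_i>\rho$. Taking $\kappa=1$, we find likewise that more than $\varepsilon n/4$ have $u_0+w_i<-\rho$. According to the sign of $u_0$, one of these two groups consists of weights with $|w_i|>\rho$.

We use the Littlewood–Offord theorem of Erdős (1945): if $\nu$ of the $|w_i|$ exceed $\rho$, then the fraction of all sets $S$ with $w(S)$ in a given interval of length $\rho$ is at most $2^{-\nu}\binom{\nu}{\lfloor\nu/2\rfloor}\le\nu^{-1/2}$. Under $\mathbf P$ this bound is at most doubled. Further,

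$$\sum_{i\ge0}g(i\rho)\le1+2(C+1)\sum_{i\ge1}e^{-i\rho}=1+4/\varepsilon$$

Cutting both half-lines into intervals of length $\rho$, we obtain

$$\eta<\mathbf Eg(u)\le4(\varepsilon n/4)^{-1/2}(1+4/\varepsilon)\le40\,\varepsilon^{-3/2}n^{-1/2}$$

By Step 2, this is $O(n^{-1/2})$.

*Step 4. Multiplicities.* For all $u$,

$$g+|\phi|\ge1,\qquad g-|\phi|\ge-1 \tag{3.6}$$

Suppose some weight occurs $N+j$ times. Choose $\kappa=\pm1$ so that $\kappa\phi=|\phi|$ at the corresponding points of level 1. Then $\eta>\langle g+\kappa\phi\rangle_1\ge2j/n$. So $j\le J=\lceil A\sqrt n\,\rceil$ for an absolute constant $A$. If at least three values occur, then 1.2 gives

$$m\ge(N-J)\binom n{N-J}\ge cn\binom nN$$

because $\binom n{N-J}/\binom nN\to e^{-2A^2}$.

*Step 5. Two values.* It remains to exclude a seed with $N+j$ weights $\delta+d$ and $N-j$ weights $\delta-d$, where $1\le j\le J$. Replacing $w$ by $-w$ with $\beta$ fixed preserves 3.1 and 3.2, so we may assume $d>0$. If $S$ lies on level $k$ and contains $X$ indices of the first kind, then

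$$u=v_k+(2X-k)d,\qquad v_k=u_0+k\delta \tag{3.7}$$

Since $W=-2u_0$, we also have

$$n\delta=-2u_0-2jd \tag{3.8}$$

On each of the levels $l=1,3$, both values $v_l\pm d$ have frequency at least $1/3$, since the frequencies tend to $1/2$ and $3/8$, respectively. Hence, by 3.2,

$$g(v_l\pm d)<3\eta\qquad(l=1,3) \tag{3.9}$$

As $g(\beta)>1/2$, both of $v_1\pm d$ exceed $\beta$ in absolute value. They have opposite signs, for otherwise 3.6 would give $G_1+|B_1|\ge1$. With 3.1, this shows that $d-|v_1|>\beta>|u_0|$. Equation 3.8 now gives $-4jd<n\delta<0$. So $\delta$ is negative and $|\delta|/d=O(n^{-1/2})$. Moreover,

$$2|u_0|\le|u_0|+|v_1|+|\delta|<d+|\delta|$$

so $|u_0|\le0.6d$ for large $n$.

Put $b=d-|\delta|$. Since $v_3-v_1=2\delta$, one of $l=1,3$ has $|\delta|\le|v_l|\le d$. One of the two numbers $v_l\pm d$ then has absolute value at most $b$. By 3.9,

$$g(b)<3\eta \tag{3.10}$$

The sequence $v_k$ decreases in steps of $|\delta|$ from $v_0\ge-0.6d$ to $v_n=-u_0-2jd\le-1.4d$. So there is an even $k$ with $|v_k+d|\le|\delta|$. Both $k$ and $n-k$ are at least $0.4d/|\delta|-1$, which tends to infinity. By equation 3.7, on this level $u$ is within $|\delta|$ of the odd multiple $(2X-k-1)d$ of $d$. Thus $|u|\ge b$ for two values of $X$, and $|u|\ge2b$ for all others.

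Let $p$ be the largest frequency of a value of $X$ on level $k$. We claim that $p\to0$. The distribution is hypergeometric, and the frequencies of $i+1$ and $i$ have ratio

$$\frac{(N+j-i)(k-i)}{(i+1)(N-j-k+i+1)}$$

Let $i$ be within a bounded distance of the mean $k(N+j)/n$, as the mode is. The four factors then differ by $O(1)$ from

$$(N+j)(n-k)/n,\quad k(N-j)/n,\quad k(N+j)/n,\quad (N-j)(n-k)/n$$

These all tend to infinity, so the ratio tends to 1. Any fixed number of frequencies next to the mode are therefore asymptotic to $p$, which proves the claim.

Finally, $g(2b)\le g(b)^2$. Indeed, with $Z'=\cosh b-1$,

$$\frac1{g(2b)}=1+\frac{2Z'^2+4Z'}{C+1}\ge\left(1+\frac{Z'}{C+1}\right)^2=\frac1{g(b)^2}$$

Using 3.10, we conclude that for large $n$

$$G_k\le2pg(b)+g(b)^2<3\eta(2p+3\eta)<\eta$$

Since $k$ is even, this contradicts 3.2. Together with Theorem 2, this completes the proof.

We have not tried to economize on the constants, and Step 4 as written requires an extremely large $n$.

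## 4 Networks with Several Orbits

**Theorem 4.** *Fix $K\ge1$.*

*(a) XOR is computed by a two-orbit network with at most $2n^{\log_2n}$ hidden units. Every network for XOR with at most $K$ orbits has at least $n^{(1/K-o(1))\log_2n}$ hidden units.*

*(b) Every symmetric Boolean function is computed by a two-orbit network with $n^{O(\sqrt n)}$ hidden units. With at most $K$ orbits, all but $2^{n/2+o(n)}$ of the $2^{n+1}$ symmetric functions require $n^{\Omega(\sqrt n)}$ hidden units.*

**Proof.** We begin with the constructions. Let $T,a_1,\dots,a_r$ be integers. Put $w_i=a_i-1$ for $i\le r$ and $w_i=-1$ for $i>r$. Take two seeds with weights $\Lambda w$ and thresholds $\Lambda(T\mp1/2)$. Each orbit has at most $n^r$ units. As $\Lambda\to\infty$, their averages $F_k$ tend to the frequencies on level $k$ of $w(S)\ge T$ and of $w(S)>T$. The difference is positive exactly when some $S$ on level $k$ has $w(S)=T$. We then say that the level is *hit*. Equivalently, some $I\subseteq\{1,\dots,r\}$ satisfies

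$$a(I)=T+k,\qquad |I|\le k,\qquad r-|I|\le n-k \tag{4.1}$$

So two orbits can separate the levels that are hit from the others.

For XOR, take $T=0$, $r=\lfloor\log_2n\rfloor$, and

$$a=(2,4,\dots,2^{r-1},\,2N-2^r+2)$$

where again $N=\lfloor n/2\rfloor$. The subset sums are exactly $0,2,\dots,2N$. As the $a_i$ are positive with total $2N\le n$, the equation in 4.1 implies both inequalities. So precisely the even levels are hit.

For a general $f$, we use the digit coding familiar from the subset sum problem (Karp 1972). Let $q=\lceil\sqrt n\,\rceil$ and $M\subseteq\{1,\dots,N\}$. Let $R,R',D_0,\dots,D_{q-1}$ be distinct positive powers of a base so large that no carries occur below. Put $Y=R+R'+\sum D_j$. The *table* for $M$ consists of the following numbers, at most $4q$ in all:

(i) $iq+R+\sum\{D_j:iq+j\notin M\}$, for $0\le i<q$

(ii) $j+R'+D_j$, for $0\le j<q$

(iii) $D_j$, for $0\le j<q$

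(iv) $Y+k$, for $k\in M$ with $k\le q$

Suppose a subset has sum $Y+k$, where $0\le k\le n$. Comparing digits, we see that it is either a single number of type (iv), or one number of type (i), one of type (ii), and some of type (iii). In the latter case $k=iq+j$, and $k\in M$ because $D_j$ cannot occur twice. Conversely, each $k\in M$ arises from at most $k$ numbers, namely one if $k\le q$ and at most $q+1$ otherwise.

Write $f_k$ for the value of $f$ on level $k$. Complementing $f$ if necessary, assume $f_0=0$. Using disjoint sets of powers, form the tables for

$$M_1=\{k:1\le k\le N,\ f_k=1\},\qquad M_2=\{n-k:N<k<n,\ f_k=1\}$$

with corresponding numbers $Y_1,Y_2$. Let $a_1,\dots,a_{r-2}$ be the entries of the two tables. Let $a_{r-1}$ be a further power of the base, far larger than the rest. Choose $a_r$ so that $\sum a_i=Y_1+Y_2+n$, and put $T=Y_1$. For large $n$ we have $r\le8q+2\le n/2$.

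Suppose $I$ satisfies 4.1. If $r\notin I$, then $I$ lies in the first table and $k\in M_1$. If $r\in I$, the complement of $I$ has sum $Y_2+n-k$, and so $n-k\in M_2$. Conversely, the subsets just described satisfy 4.1, since $r\le n/2$. The levels hit are thus exactly the $k<n$ with $f_k=1$. This settles the case $f_n=0$.

If $f_n=1$, note that the frequency of $w(S)>T$ is 1 on level $n$. It is less than 1 on every other level, as shown by the empty set or by a set containing $r$ but not $r-1$. Give the two orbits total output weights $1$ and $-(1-\alpha)$, with $\alpha>0$ small. Their limiting contribution is at least $\alpha$ on level $n$ and on the levels hit, and less than $\alpha$ elsewhere. So $f$ is again computed.

We turn to the lower bounds. Suppose a network with at most $K$ orbits has fewer than $\binom nr$ hidden units, where $2\le r\le n/2$. By 1.2, each seed can be ordered so that $w_i$ has a common value $\lambda$ for $i>r$. Then

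$$F_k=\sum_{I\subseteq\{1,\dots,r\}}p_I(k)\,\sigma\big(w(I)+(k-|I|)\lambda-L_1\big) \tag{4.2}$$

Here $p_I(k)=(k)_{|I|}(n-k)_{r-|I|}/(n)_r$, written with falling factorials, is a polynomial of degree $r$ in $k$.

Equation 4.2 extends the net input of the output unit to real $k$. If the network computes XOR, this function has at least $n$ zeros and does not vanish identically. Multiply it by the denominators of all the sigmoids. The result is a sum of at most $(2^r+1)^K$ terms $P(k)e^{\mu k}$, with $\mu$ real and $\deg P\le r$. A nonzero sum of $\nu$ such terms has fewer than $(r+1)\nu$ real zeros (Pólya and Szegő 1976, Part V, Problem 75). Hence,

$$n<(r+1)(2^r+1)^K$$

For large $n$ this fails when $r=\lfloor(\log_2n-2\log_2\log_2n)/K\rfloor$. So there are at least $\binom nr\ge(n/r)^r$ hidden units for this $r$, which proves (a).

For (b), take $r=\lfloor\sqrt{n/(2K)}\rfloor$. We count sign patterns, as in Goldberg and Jerrum (1995). As variables take $L$ and, for each orbit, $e^{-w_1},\dots,e^{-w_r},e^{-\lambda},e^{L_1}$, and $U$. There are $\nu=K(r+3)+1$ of them. For each integer $k$ the terms of equation 4.2 with $|I|>k$ vanish. After clearing the remaining positive denominators, the net input on level $k$ is a polynomial in these variables of degree at most $\Delta=K2^r(n+1)+1$.

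By Warren (1968), $n+1\ge\nu$ polynomials of degree at most $\Delta$ in $\nu$ real variables have at most $[4e\Delta(n+1)/\nu]^\nu$ patterns of nonzero signs. This number is $2^{n/2+o(n)}$. Every other symmetric function needs at least $\binom nr\ge n^{r/2}$ hidden units. This completes the proof.

Two questions remain open. For odd $n$, levels $k$ and $n-k$ have opposite parity and Step 1 of Theorem 3 does not apply. We know only that the least one-orbit size for XOR then lies between $n^{(1-o(1))\log_2n}$ and $\binom n{\lfloor n/2\rfloor}$. We also do not know whether one orbit, of any size, can compute every symmetric Boolean function.
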